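# Max-Quantile Grouped Infinite-Arm Bandits for All Quantiles and Tolerances at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** In max-quantile grouped infinite-arm bandits, a learner must find which of $K$ reservoirs of arms has the highest $(1-\alpha)$-quantile, up to a rank tolerance $\epsilon$ and a value tolerance $\Delta$. These three parameters are normally fixed before sampling. We ask what it costs to choose them afterwards, and determine the answer up to universal constants. At confidence $1-\delta$, one choice with $\epsilon\Delta=\gamma$ takes $\Theta(K\gamma^{-2}\log\frac1\delta)$ pulls in the worst case. The same number suffices for all $\alpha$ simultaneously. For a fixed $\alpha$, it also suffices for all pairs with $\epsilon\Delta\ge\gamma$ simultaneously, although a non-adaptive algorithm then loses a factor $\log\frac1\gamma$. Asking for both freedoms is strictly harder, and takes $\Theta(K\gamma^{-2}(\log\frac1\delta+\log\log\frac1\gamma))$ pulls.

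## 1 Introduction

Lau, Ling, Shrivastava and Scarlett (2022) introduced a bandit model for comparing populations whose members can only be measured with noise. Each population is a reservoir of arms, and the goal is to find the reservoir whose arm means have the highest $(1-\alpha)$-quantile. An error of $\epsilon$ in rank and $\Delta$ in value is allowed. They showed that the worst-case number of pulls is $K/(\epsilon\Delta)^2$ up to logarithmic factors.

This formula leaves an experimenter with two awkward decisions. First, the budget determines the product $\epsilon\Delta$, but not how to split it. A small $\epsilon$ is needed if the arms are polarized, and a small $\Delta$ if they are concentrated, and neither is known in advance. Second, the quantile of interest may change once the data have been seen.

If arm means were observed exactly, the Dvoretzky–Kiefer–Wolfowitz inequality would control all quantiles of a population at the cost of one. With noisy arms, different parameters call for different experiments: many arms pulled briefly, or a few pulled at length. Can one experiment serve all choices? We show that it can, and find the price.

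### 1.1 Related Work

**Infinite-arm settings.** For one triple $(\alpha,\epsilon,\Delta)$ and $\delta<\epsilon$, Lau et al. (2022) prove the upper bound
$$O\Big(\frac{K}{\epsilon^2\Delta^2}\Big(\log^2\frac K\delta+\log\frac K\delta\,\log\log\frac1\Delta\Big)\Big).$$
Their lower bound is $\Omega(K/(\epsilon\Delta)^2)$. Gong and Sellke (2023) estimate one quantile of one reservoir with an extra factor $\log\frac1\epsilon$. Lee and Valiant (2021) avoid such a factor when estimating the fraction of coins above a known threshold, assuming no coin is close to it. Our bound for a single triple is close in spirit to theirs, and our main contribution is the simultaneous guarantees. Liu (2027) shows that learning a whole reservoir to Wasserstein error $\gamma$ takes $\Theta(\gamma^{-3})$ pulls.

**Multilevel estimation.** Our basic single-arm estimator (Lemma 9) is the randomized antithetic estimator of Blanchet and Glynn (2015). Giles and Haji-Ali (2019) combine multilevel estimation with adaptive sampling near a threshold. Our Lemma 10 and the search in Lemma 4 are variants of tools in Nguyen (2027, Sections 4–5), who credits screening and threshold-search precedents to Dewasurendra. Nguyen (2027) and Wang, Li and Yang (2027) prove losses for non-adaptive designs in other estimation problems, and Proposition 8 uses the same mechanism. These works each estimate one prescribed functional.

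**Finite-arm settings.** We select among groups by a form of median elimination (Even-Dar et al., 2006). Our lower bound combines an averaging argument like that of Kalyanakrishnan et al. (2012) with an arm-by-arm decomposition of information, as in Lee and Valiant (2021).

## 2 Problem Setup and Contributions

**Arms and groups.** There are $K\ge2$ groups. Requests to a group $G$ return i.i.d. arms, whose unknown means $\mu\in[0,1]$ have CDF $F_G$. Pulls of an arm return i.i.d. rewards $X$ with $\mathbb E e^{\lambda(X-\mu)}\le e^{\lambda^2/2}$ for all $\lambda$. Only pulls are counted.

We write $p=1-\alpha$ for the quantile level and $q_G(p)=\inf\{x:F_G(x)\ge p\}$. A requested mean can be represented as $q_G(U)$, with a *rank* $U$ uniform on $(0,1)$. Let $F_*=\min_GF_G$ and $q_*=\max_Gq_G$, so that $x<q_*(p)$ if and only if $F_*(x)<p$.

**Simultaneous correctness.** For $\epsilon<\min\{p,1-p\}$, the criterion of Lau et al. accepts a group $G$ if
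$$q_G(p+\epsilon)\ \ge\ q_*(p-\epsilon)-\Delta. \tag{1}$$
Fix a set $\mathcal P\subseteq(0,1)$ of $M\le\infty$ levels, and a set $\mathcal D\subseteq(0,\frac12)\times(0,1)$ of pairs $(\epsilon,\Delta)$ with $\epsilon\Delta\ge\gamma$. The *scale* of a pair is the integer $k$ with $2^{-k-1}<\Delta\le2^{-k}$. Let $L$ be the number of scales in $\mathcal D$, so that $L\le\log_2\frac1\gamma$.

An algorithm outputs a group $\widehat G(p)$ for each $p\in\mathcal P$. It is *$\delta$-correct* if, on every instance, with probability at least $1-\delta$, the group $\widehat G(p)$ satisfies (1) for all $p\in\mathcal P$ and all $(\epsilon,\Delta)\in\mathcal D$ with $\epsilon<\min\{p,1-p\}$. Thus one group must serve every tolerance pair at a given level.

**Notation.** Throughout, $\delta\le\frac14$, and $c,C$ are positive universal constants that may change between occurrences. For an interval $I$, we write $F(I)$ for its mass and $I^{+h}$ for its closed $h$-neighborhood.

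**Summary of contributions.** We show that $O(K\gamma^{-2}\log(\min\{M,L\}/\delta))$ pulls suffice (Theorem 1), and that this is tight for equally spaced levels and pairs with $\epsilon\Delta=\gamma$ (Theorem 7). For small tolerances, the worst-case number of pulls is therefore of order $K\gamma^{-2}$ times the following factor.

| | One pair with $\epsilon\Delta=\gamma$ | All pairs with $\epsilon\Delta\ge\gamma$ |
|---|---|---|
| **The median** | $\log\frac1\delta$ | $\log\frac1\delta$ |
| **All quantiles** | $\log\frac1\delta$ | $\log\frac1\delta+\log\log\frac1\gamma$ |

The top-left entry closes the logarithmic gap in Lau et al. (2022). The top-right entry requires adaptivity (Proposition 8).

## 3 Algorithm and Upper Bound

**Theorem 1.** *For every $\mathcal P$ and $\mathcal D$, there is a $\delta$-correct algorithm whose number of pulls always satisfies*
$$T\le \frac{CK}{\gamma^2}\log\frac{\min\{M,L\}}{\delta}.$$

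We first state the components, whose proofs are in the appendices, and then assemble them.

### 3.1 A Sketch of One Reservoir

**Proposition 2.** *For each $\gamma\in(0,1)$, there is a procedure that makes at most $C\gamma^{-2}$ pulls from a group with CDF $F$, and returns values $Y(x,h)\in[0,1]$ for all $x\in\mathbb R$ and $h\in(0,1]$, with the following property. Let $\xi(x,h)$ be the distance from $Y(x,h)$ to $[F(x),F(x+h)]$. There is an event $\mathcal E$ of probability at least $0.99$ such that*
$$\mathbb E\big[\xi(x,h)^2\mathbf 1_{\mathcal E}\big]\le(\gamma/h)^2\qquad\text{for all }x,h.$$

This is the main step. A single resolution $h$ can already require order $\gamma^{-2}$ pulls, yet the sketch covers all resolutions at that cost.

The idea is to link each location to a coarser one, on whichever side holds less mass, and to estimate only the mass between them. A link at resolution $h$ costs roughly $\gamma^{-2}$ times the probability that two independent arms lie near it and are about $h$ apart. A pair of arms has only one distance, so these probabilities have a bounded sum.

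The sketch also locates any given quantile.

**Lemma 3.** *For each $p\in(0,1)$, one can compute from the sketch, without further pulls, a number $\widehat q$ such that with probability at least $0.9$,*
$$|\widehat q-q(p)|\cdot|F(\widehat q)-p|\le1800\gamma .$$

### 3.2 Selecting Among Groups

The next lemma turns constant-probability guarantees into a simultaneous selection, without a union bound over all groups.

**Lemma 4.** *Suppose that a procedure makes at most $B$ pulls from a given group and returns $Y_1,\dots,Y_m\in(-\infty,\infty]$. Suppose that there are unknown reals $a_{G,j}$ and $b_j$ such that, for each $j$:*

- *$\mathbb P(Y_j\ge a_{G,j})\ge0.9$ on every group $G$;*
- *$\mathbb P(Y_j\le b_j)\ge0.9$ on at least one group.*

*Then $CKB\log(m/\delta)$ pulls suffice to find pairs $(G_j,y_j)$ such that, with probability at least $1-\delta$, we have $a_{G_j,j}\le y_j\le b_j$ for all $j$.*

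Call $(x,h,\epsilon)$, with $h,\epsilon\in(0,1]$, a *query*. A pair $(G,y)$ *answers* it if
$$F_G(x)\le y\le F_*(x+h)+\epsilon. \tag{2}$$
Suppose that $h\epsilon\ge\gamma$, and use the sketch with parameter $\gamma/8$. By Chebyshev's inequality, $Y(x,h)+\epsilon/2$ lies in $[F_G(x),F_G(x+h)+\epsilon]$ with probability at least $0.99-\frac1{16}>0.9$. Lemma 4 therefore gives the following, with probability at least $1-\delta$:
$$\text{any $m$ queries with $h\epsilon\ge\gamma$ can be answered using } CK\gamma^{-2}\log(m/\delta)\text{ pulls.} \tag{3}$$

### 3.3 Reducing the Number of Queries

Covering all quantiles may take order $1/\gamma$ queries, so (3) alone would lose a factor $\log\frac1\gamma$. However, a query is only expensive when $F_*$ has substantial mass nearby, and there are few such places.

**Lemma 5.** *Let $\epsilon\in(0,1)$, let $r$ be an integer with $2\le r\le1/h$, and consider $N$ queries $(x,h,\epsilon)$ with $x\in h\mathbb Z\cap[0,1)$. There is a procedure making at most*
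$$\frac{CK}{r\,h^2\epsilon^2}\log\frac N\delta$$
*pulls that leaves at most $10r^4$ queries open and, with probability at least $1-\delta$, answers all the others.*

### 3.4 Correctness and Number of Arm Pulls

We now prove Theorem 1.

**The case $M\le L$.** Define
$$\underline q_G(p)=\sup_\epsilon\Big\{q_G(p-\epsilon)-\frac\gamma{2\epsilon}\Big\},\qquad \overline q_G(p)=\inf_\epsilon\Big\{q_G(p+\epsilon)+\frac\gamma{2\epsilon}\Big\},$$
over $0<\epsilon<\min\{p,1-p\}$. Apply Lemma 3 to a sketch with parameter $\gamma/3600$.

If $\widehat q\notin[\underline q_G(p),\overline q_G(p)]$, then for some $\epsilon$ we have both $|\widehat q-q_G(p)|>\gamma/(2\epsilon)$ and $|F_G(\widehat q)-p|\ge\epsilon$. This has probability at most $0.1$.

Now apply Lemma 4 to the $M$ values $-\widehat q$ computed from a common sketch, with $a_{G,p}=-\overline q_G(p)$ and $b_p=-\max_G\underline q_G(p)$. Using $CK\gamma^{-2}\log(M/\delta)$ pulls, we obtain groups such that, with probability at least $1-\delta$,
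$$\overline q_{\widehat G(p)}(p)\ge\max_G\underline q_G(p)\qquad\text{for all }p\in\mathcal P.$$
This implies (1) whenever $\epsilon\Delta\ge\gamma$.

**The case $M>L$.** For each scale $k$ of $\mathcal D$, put $h_k=2^{-k-2}$ and $\epsilon_k=\gamma2^k$. Every pair of that scale has $\epsilon\ge\epsilon_k$ and $\Delta>2h_k$. The algorithm is as follows.

1. For each scale $k$, open the queries $(x,h_k,\epsilon_k)$ for $x\in h_k\mathbb Z\cap[0,1)$.
2. For each scale $k$, apply Lemma 5 to its open queries with $r=1/h_k,\ 1/(2h_k),\dots$, for as long as $r\ge2L$. Use error probability $\delta/(4Lr)$.
3. Answer all remaining queries together by (3), with parameter $\gamma/4$ and error probability $\delta/2$.
4. Given $p$, consider the answers $(G,y)$ with $y<p$. Let $\widehat G(p)$ be the group in the one whose query has the largest $x$, or any group if there is none.

Before the stage with parameter $r$, a scale has at most $160r^4$ open queries. Step 2 therefore costs at most
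$$L\cdot\frac{CK}{\gamma^2}\sum_{r\ge2L,\ r\text{ a power of }2}\frac{\log(r/\delta)}r\ \le\ \frac{CK}{\gamma^2}\log\frac L\delta .$$
At most $10L(4L)^4$ queries reach Step 3, so it obeys the same bound. With probability at least $1-\delta$, every answer satisfies (2).

On this event, fix $p$ and an admissible pair $(\epsilon,\Delta)$ of scale $k$. Let $x$ be the largest point of $h_k\mathbb Z$ with $x+h_k<q_*(p-\epsilon_k)$. Then
$$q_*(p-\epsilon)-\Delta\le x<1.$$
If $x<0$, every group satisfies (1). Otherwise, the answer to $(x,h_k,\epsilon_k)$ has $y\le F_*(x+h_k)+\epsilon_k<p$. Hence Step 4 selects a group with $F_{\widehat G(p)}(x')<p$ for some $x'\ge x$. This gives $q_{\widehat G(p)}(p)>x$, which implies (1). ∎

The tolerance parameter can also be removed entirely.

**Corollary 6.** *There is an anytime algorithm, given only $\delta$, with the following guarantee. With probability at least $1-\delta$, its output after every number $T\ge3$ of pulls satisfies (1) for all admissible $p,\epsilon,\Delta$ with*
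$$\epsilon\Delta\ge C\sqrt{\frac KT\log\frac{\log T}\delta}.$$

*Proof.* For $j=2,3,\dots$, run Theorem 1 for all levels and all pairs, with $\gamma=2^{-j}$ and error probability $\delta/j^2$. Report the last completed output. Run $j$ ends within $CK4^j\log(j/\delta)$ pulls in total. Taking the largest $j$ for which this is at most $T$ gives the claim, which is vacuous if there is no such $j$. ∎

## 4 Lower Bounds

In this section, assume that $\mathcal D$ contains pairs of $L$ distinct scales, each with $\epsilon\Delta=\gamma$ and $\epsilon,\Delta\le0.01$.

**Theorem 7.** *Suppose that $\mathcal P\supseteq\{\frac1{M+1},\dots,\frac M{M+1}\}$. For every $\delta$-correct algorithm, there is an instance with Bernoulli rewards on which*
$$\mathbb E[T]\ge\frac{cK}{\gamma^2}\log\frac{\min\{M,L\}}\delta .$$

The proof is in Appendix F. It uses reservoirs whose atoms are separated by $n\asymp\min\{M,L\}$ geometrically increasing gaps. Each gap hosts a comparison like the one in the lower bound of Lau et al., at its own level and scale. Adaptivity reduces the cost of each comparison by at most a factor of order $n$ on average. Since all $n$ must be correct, each needs error probability about $\delta/n$.

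**Proposition 8.** *Let $K=2$ and $\mathcal P=\{\frac12\}$. A $\delta$-correct algorithm that fixes the number of pulls of every arm in advance needs $T\ge cL\gamma^{-2}\log\frac1\delta$, even for Bernoulli rewards.*

## 5 Conclusion

Either the quantile or the split of the tolerance can be postponed at a constant-factor cost, and postponing both costs an iterated logarithm. These results are worst-case, and the constants have not been optimized. It would be interesting to determine the price of simultaneous correctness on each individual instance.

## Appendix A. Estimators for a Single Arm

Fix a non-increasing $C^2$ function $g$ equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put $\phi_{x,h}(\mu)=g((\mu-x)/h)$, so that
$$F(x)\le\int\phi_{x,h}\,dF\le F(x+h).$$
Call a $C^2$ function $f$ *$h$-smooth* if $|f|\le C_0$ and $|f''|\le C_0h^{-2}$. Here $C_0$ is a universal constant, large enough for the functions used below.

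**Lemma 9.** *Let $h\in(0,1]$ and let $f$ be $h$-smooth. From i.i.d. $1$-sub-Gaussian samples with mean $\mu$, one can form $Z$ with $\mathbb EZ=f(\mu)$ and $\mathbb EZ^2\le C$. The number of samples has mean at most $Ch^{-2}$, and depends on neither $f$ nor the samples.*

*Proof.* Let $\bar X_\ell$ be the mean of $2^\ell\lceil h^{-2}\rceil$ samples, and for $\ell\ge1$ let $\bar X'_\ell,\bar X''_\ell$ be the means of its two halves. Set
$$D_0=f(\bar X_0),\qquad D_\ell=f(\bar X_\ell)-\tfrac12\big(f(\bar X'_\ell)+f(\bar X''_\ell)\big).$$
Taylor's theorem gives $|D_\ell|\le Ch^{-2}(\bar X'_\ell-\bar X''_\ell)^2$ for $\ell\ge1$. Hence $\mathbb ED_\ell^2\le C4^{-\ell}$ for all $\ell$. The expectations $\mathbb ED_\ell$ telescope to $f(\mu)$.

Draw $\ell$ with probability $\frac23 3^{-\ell}$, and return $D_\ell$ divided by that probability. The second moment is at most $C\sum_\ell(3/4)^\ell$, and the expected cost is at most $Ch^{-2}\sum_\ell(2/3)^\ell$. ∎

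**Lemma 10.** *Let $h,w\in(0,1]$, and let $f$ be $h$-smooth and vanish outside a compact interval $I$ that meets $[0,1]$. There is a procedure that accepts or rejects an arm and returns a number $Z$, as follows. Let $\mu$ be the arm's mean, $d=\operatorname{dist}(\mu,I)$, and $\theta$ its acceptance probability. Then*
$$\mathbb EZ=f(\mu),\qquad \mathbb EZ^2\le C\theta,\qquad \theta\le w\ \text{ if }d>h,$$
*and the expected number of pulls is at most*
$$Ch^{-2}\big[(1+d/h)^{-3/2}+\mathbf 1\{d\le h\}\log(e/w)\big]. \tag{4}$$

*Proof.* **The test.** Let $n_0$ and $n_1$ be the least powers of two that are at least $64h^{-2}$ and $n_0\log(e/w)$, respectively. After $n=1,2,4,\dots,n_1$ pulls, reject if the empirical mean is farther from $I$ than
$$\rho_n=\tfrac h2\max\{1,(n_0/n)^{2/3}\}.$$
Accept if every check is passed. If $\mu\in I$, the rejection probability is at most
$$\sum_n2\exp\big(-8\max\{n/n_0,(n_0/n)^{1/3}\}\big)<\tfrac12 .$$

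If $d>h$ and $n\ge n_d:=n_0(h/d)^{3/2}$, then $\rho_n\le d/2$, so check $n$ is passed with probability at most $2e^{-nd^2/8}$. Taking $n=n_1$ gives $\theta\le w$. Since $d\le1$, the expected length of the test is at most
$$C(1+n_d+d^{-2})\le Ch^{-2}(h/d)^{3/2}.$$
If $d\le h$, its length is at most $n_1$. Thus the test obeys (4).

**The estimate.** Fix a $1$-smooth function $\psi$ with $\psi(t)=1/t$ on $[\frac12,1]$. On rejection, return $0$. On acceptance, return $Z_1Z_2$, where both factors come from Lemma 9. The factor $Z_1$ estimates $f(\mu)$ from fresh pulls. The factor $Z_2$ estimates $\psi(\theta)$ from the outcomes of fresh runs of the test on the same arm.

Then $\mathbb EZ=\theta\psi(\theta)f(\mu)=f(\mu)$, because $\theta\ge\frac12$ whenever $f(\mu)\ne0$. Also $\mathbb EZ^2\le C\theta$. Computing $Z_2$ takes $O(1)$ tests in expectation. The factor $Z_1$ is only computed after a test that has already used $n_1\ge h^{-2}$ pulls. Hence (4) holds for the whole procedure. ∎

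## Appendix B. Proof of Proposition 2 (The Sketch)

After rescaling $\gamma$, it suffices to prove the bound $C(\gamma/h)^2$ when $\gamma\le\frac1{32}$ is a power of two.

A *node* is a pair $v=(x,h)$ with $h$ a power of two and $x\in h\mathbb Z$. It is *proper* if $\gamma\le h\le\frac18$ and $0\le x<1$. Put $\epsilon_v=\gamma/h$, $\phi_v=\phi_{x,h}$ and $S_v=\int\phi_v\,dF$, and define
$$s_v=\min_\pm F\big(x\pm[h,16h]\big),\qquad \kappa_v=\int\Big(1+\frac{|y-x|}h\Big)^{-3/2}dF(y).$$

### B.1 Counting Pairs of Arms

**Lemma 11.** *Summing over all nodes, $\sum_vs_v\kappa_v\le C$ and $\sum_vs_v^{3/2}\le C$.*

*Proof.* Fix $y$. One of the intervals $x\pm[h,16h]$ is on the opposite side of $x$ from $y$ (take either if $y=x$). It has mass at least $s_v$, and its points $\mu$ satisfy $h\le|\mu-y|\le16h(1+|y-x|/h)$. Hence
$$s_v\Big(1+\frac{|y-x|}h\Big)^{-3/2}\le64\int_{|\mu-x|\le16h,\ |\mu-y|\ge h}\Big(\frac h{|\mu-y|}\Big)^{3/2}dF(\mu).$$
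For fixed $\mu$ and $h$, at most $33$ values of $x$ contribute. The sum over $h\le|\mu-y|$ is geometric. Integrating over $y$ proves the first claim.

For the second, let $\mu,\mu'$ be independent means with ranks $U,U'$. Let $W=[x-16h,x+16h]$, and let $A_v$ be the event that $\mu,\mu'\in W$ and $|\mu-\mu'|\ge h$. The preceding observation gives $\mathbb P(A_v)\ge s_vF(W)$. On $A_v$ we have $|U-U'|\le F(W)$. Therefore
$$s_v^{3/2}\le s_vF(W)^{1/2}\le\mathbb E\big[\mathbf 1_{A_v}|U-U'|^{-1/2}\big].$$
The event $A_v$ requires $h\le|\mu-\mu'|\le32h$, so at most $6\cdot33$ of these events occur together. Finally, $\mathbb E|U-U'|^{-1/2}=\frac83$. ∎

### B.2 Construction

**Pilot samples.** For each power of two $h\in[\gamma,\frac18]$, put $\epsilon=\gamma/h$. Request $n=\lceil C\epsilon^{-1}\log(e/\epsilon)\rceil$ arms, and pull each $\lceil Ch^{-2}\log(e/\epsilon)\rceil$ times. Split the ranks into $1/\epsilon$ equal intervals. By Chernoff and union bounds, the following hold with probability at least $1-\epsilon/1000$:

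- every empirical mean is within $h/2$ of the true mean;
- every rank interval contains between $n\epsilon/2$ and $2n\epsilon$ arms.

For an interval $I$, let $\widehat f$ be the fraction of empirical means in $I^{+h/2}$, and put $\widehat m_h(I)=\min\{1,2\widehat f+2\epsilon\}$. The ranks corresponding to $I$ form an interval of length $F(I)$. So the two properties imply, for all $I$,
$$\max\{F(I),\epsilon\}\le\widehat m_h(I)\le4F(I^{+h})+10\epsilon. \tag{5}$$
The pilots cost $C\gamma^{-2}\sum_\epsilon\epsilon\log^2(e/\epsilon)\le C\gamma^{-2}$ in total, and all succeed with probability at least $0.998$. Condition on successful pilots until Appendix B.4.

**Links.** For a proper node $v=(x,h)$, let $J_v$ be whichever of $x\pm[2h,15h]$ has the smaller value of $\widehat m_h$. By (5),
$$F(J_v)\le4s_v+10\epsilon_v. \tag{6}$$
The *parent* of $v$ is $\pi(v)=(x',2h)$, where $x'\in2h\mathbb Z$ lies on the side of $J_v$ and $|x'-x|\in\{8h,9h\}$. A parent that is not proper has $x'\notin[0,1)$, so its value $S_{\pi(v)}\in\{0,1\}$ is known.

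Call $[x-3h,x+3h]$ the *core* of $v$. Let $I_v$ be the convex hull of $[x,x+h]$ and $[x',x'+2h]$. The definitions give three facts:

- $\phi_v-\phi_{\pi(v)}$ is $h$-smooth and vanishes outside $I_v$;
- $I_v^{+2h}$ lies in the union of $J_v$ and the core of $v$;
- the core of $\pi(v)$ lies in $J_v$.

Call a proper node $v$ *active* if $v=\pi(v')$ for some proper $v'$, and fix one such $v'$. Put $w_v=\widehat m_h(I_v^{+h})$. By (5), (6) and the last two facts,
$$\max\{F(I_v^{+h}),\epsilon_v\}\le w_v\le C(s_v+s_{v'}+\epsilon_v). \tag{7}$$

**Estimates.** For each active $v$, apply Lemma 10 with $f=\phi_v-\phi_{\pi(v)}$ and $w=w_v$ to $\lceil w_v/\epsilon_v^2\rceil$ fresh arms. A fresh arm is accepted with probability at most $F(I_v^{+h})+w_v\le2w_v$. So the average output is unbiased for $S_v-S_{\pi(v)}$, with variance at most $C\epsilon_v^2$.

For any $v$ in the range of $\pi$, add these estimates along $v,\pi(v),\dots$ until a known value is reached. The estimates are independent, and $\epsilon_v$ halves at each step. The result $\widehat S_v$ therefore satisfies
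$$\mathbb E(\widehat S_v-S_v)^2\le C\epsilon_v^2. \tag{8}$$

### B.3 Number of Arm Pulls

By (4), the expected cost of the estimates is at most
$$C\gamma^{-2}\sum_{v\text{ active}}\Big(w_v\kappa_v+w_vF(I_v^{+h})\log\frac e{w_v}\Big). \tag{9}$$
For each fixed $h$, both $\sum_x\kappa_v$ and $\sum_xF(I_v^{+h})$ are at most $C$. Also $\sum_h\sqrt{\gamma/h}\le C$.

The map $v\mapsto v'$ is injective and $\kappa_v\le C\kappa_{v'}$. Hence (7) and Lemma 11 bound the sum of the first terms in (9) by $C$.

The second term is at most $2\sqrt{w_v}F(I_v^{+h})$. By (7), considering which of $s_v+s_{v'}$ and $\epsilon_v$ is larger, this is at most
$$C(s_v+s_{v'})^{3/2}+C\sqrt{\epsilon_v}\,F(I_v^{+h}).$$
These terms also sum to at most $C$. Thus (9) is at most $C\gamma^{-2}$.

### B.4 Completing the Proof

Abort, with arbitrary output, if the estimates would exceed $200$ times the last bound. Let $\mathcal E$ be the event that the pilots succeed and there is no abort. Markov's inequality gives $\mathbb P(\mathcal E)\ge0.99$, and (8) remains valid with the factor $\mathbf 1_{\mathcal E}$ inserted.

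It remains to define $Y(x,h)$. If $h<64\gamma$, any value in $[0,1]$ will do. Otherwise, take a power of two $h'\in(h/64,h/32]$, and let $x'\in h'\mathbb Z$ be nearest to $x+h/2$.

If $x'<0$ return $0$, and if $x'\ge1$ return $1$; both have zero error. In the remaining case, let $v=\pi(x',h')$ and return $\widehat S_v$, clipped to $[0,1]$. The function $\phi_v$ falls from $1$ to $0$ within $[x,x+h]$, so $S_v\in[F(x),F(x+h)]$. Now (8) gives the claim. ∎

## Appendix C. Proof of Lemma 3 (Locating a Quantile)

We use a two-window bracketing search, in the manner of Nguyen (2027, Section 5). Write $q=q(p)$ and $A=150$. Start with $[a,b]=[-\frac12,\frac32]$ and $u=\frac18$, and repeat the following.

1. Put $V^-=p-Y(a+2u,u)$, $V^+=Y(b-3u,u)-p$ and $V=\max\{V^-,V^+\}$.
2. If $V\le A\gamma/u$, return $(a+b)/2$.
3. If $V=V^-$, increase $a$ by $u$. Otherwise, decrease $b$ by $u$.
4. If $b-a=8u$, halve $u$.

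At Step 1 we always have $a,b\in u\mathbb Z$ and $9u\le b-a\le16u$. The search terminates because $V\le1$. We track the invariant $a+u\le q\le b-u$, which holds initially.

Let $\xi_u$ be the largest error $\xi(x,u)$ over the at most $32$ cells $[x,x+u]\subseteq[q-16u,q+16u]$ with $x\in u\mathbb Z$. Let
$$s(u)=\min\{p-F(q-u),\ F(q+u)-p\},$$
which is non-negative and non-decreasing. While the invariant holds, we have two facts.

- **(a)** A move with $V>\xi_u$ preserves the invariant. Indeed, $V^->\xi_u$ implies $F(a+2u)<p$, and $V^+>\xi_u$ implies $F(b-2u)>p$.
- **(b)** We have $V+\xi_u\ge\max\{p-F(a+3u),\,F(b-3u)-p\}$. This is at least $|F(\frac{a+b}2)-p|$. It is also at least $s(u)$, since either $a+3u\le q-u$ or $b-3u\ge q+u$.

Let $u_*$ be the largest power of two $u\le\frac18$ with $us(u)\le2A\gamma$. Consider the event that
$$\xi_u<\frac{A\gamma}{2\min\{u,u_*\}}\qquad\text{for all powers of two }u\in[u_*/128,\tfrac18].$$
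By Proposition 2 and Chebyshev's inequality, it fails with probability at most $0.01+128A^{-2}(8+\frac13)<0.1$. Suppose that it holds.

If $u>u_*$, then $s(u)\ge s(2u_*)>A\gamma/u_*$. By (b), $V>A\gamma/(2u_*)$, so the search does not stop and (a) applies.

If $u_*/128\le u\le u_*$, any move has $V>A\gamma/u>\xi_u$, so (a) applies again. If the search stops in this range, then (b) gives
$$|\widehat q-q|\cdot|F(\widehat q)-p|\le8u\cdot\frac{3A\gamma}{2u}=1800\gamma .$$

It remains to show that the search does stop in this range. Suppose that $s(u_*)=F(q+u_*)-p$; the other case is symmetric. For $u_*/128\le u\le u_*/16$, we have $b\le q+u_*$, and so
$$V^+\le2A\gamma/u_*+\xi_u<A\gamma/u.$$
Thus $b$ no longer moves once $u=u_*/16$, at which time $b-q\ge u_*/16$. Completing all the moves with $u=u_*/128$ would give $b-a=u_*/16$, contradicting $a<q$. ∎

## Appendix D. Proof of Lemma 4 (Selecting Among Groups)

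Let $\theta_{G,j}=\mathbb P(Y_j\le b_j)$ for a run on $G$. Put $t_r=0.7+0.2\cdot0.9^{r-1}$ and $\eta_r=2^{-r}\delta/(5m^2)$.

In round $r=1,2,\dots$, run the procedure $\lceil C\,0.81^{-r}\log(1/\eta_r)\rceil$ times on each of the $K_r$ remaining groups. Let $y_{G,j}$ be the empirical $\frac12(t_r+t_{r+1})$-quantile of $Y_j$. By Hoeffding's inequality, each of the following has probability at most $\eta_r$:

- **(i)** $y_{G,j}>b_j$, for a group with $\theta_{G,j}\ge t_r$;
- **(ii)** $y_{G,j}\le b_j$, for a group with $\theta_{G,j}<t_{r+1}$;
- **(iii)** $y_{G,j}<a_{G,j}$.

If $K_r<2m$, stop, and return for each $j$ the smallest $y_{G,j}$ with its group. Otherwise, put $k=\lfloor K_r/(2m)\rfloor\ge K_r/(4m)$. Select for each $j$ the $k$ groups with the smallest $y_{G,j}$, and keep the union of these selections. Then $K_{r+1}\le K_r/2$, so the total cost is at most $CKB\log(m/\delta)$.

We maintain the invariant that for each $j$, some group in round $r$ has $\theta_{G,j}\ge t_r$. It holds for $r=1$. It passes to the next round unless (i) occurs for that group, or (ii) occurs for at least $k$ groups. By Markov's inequality and a union bound over $j$, this has probability at most $m(1+4m)\eta_r\le2^{-r}\delta$.

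In the last round, the output is correct unless (i) occurs for a group supplied by the invariant, or (iii) occurs for some remaining group. This has probability at most $(m+2m^2)\eta_r\le2^{-r}\delta$. Summing over $r$ completes the proof. ∎

## Appendix E. Proof of Lemma 5 (Reducing the Number of Queries)

Put $H=rh$ and $w=r^{-3}$. For each $x$, use (3), with total error probability $\delta/2$, to answer the coarse queries $(x+H,H,\epsilon/3)$ and $(x-3H,H,\epsilon/3)$. This is within the stated budget. Call the answers $(G,y)$ and $(G',y')$, and suppose that all are correct. Then
$$F_*(x+H)-F_*(x-2H)-\tfrac\epsilon3\ \le\ y-y'\ \le\ F_*(x+2H)-F_*(x-3H)+\tfrac\epsilon3. \tag{10}$$

**Case (i): $y-y'\le2\epsilon/3$.** The pair $(G,y)$ already answers the query, since $F_G(x)\le y\le y'+2\epsilon/3\le F_*(x)+\epsilon$.

**Case (ii): $y-y'>\max\{2\epsilon/3,w\}$.** By (10), $F_*(x+2H)-F_*(x-3H)>w/2$. These increments sum to at most $5r$ over $x\in h\mathbb Z$, so there are at most $10r^4$ such queries. Leave them open. If incorrect coarse answers produce more, answer the surplus arbitrarily.

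**Case (iii): $2\epsilon/3<y-y'\le w$.** Here $\epsilon<\frac32w$, and (10) gives
$$F_*(x+h)-F_*(x-2H)\le\tfrac32w. \tag{11}$$
We answer all these queries by Lemma 4, using the following procedure on a group $G$. Write
$$\phi_{x,h/2}=\phi_{x-H,H}+f_x,$$
where $f_x$ is $(h/2)$-smooth and vanishes outside $I_x=[x-H,x+h/2]$. Let $C_1$ be a large constant.

- Estimate every $\int\phi_{x-H,H}\,dF_G$ by Lemma 9 on $\lceil C_1/\epsilon^2\rceil$ arms. The same pulls serve all $x$.
- Estimate each $\int f_x\,dF_G$ by Lemma 10, with parameters $h/2$ and $w$, on $n=\lceil C_1w/\epsilon^2\rceil$ fresh arms. Note that $nw\ge1$.
- Set $Y_x=\infty$ if more than $100nw$ of these $n$ arms are accepted. Otherwise, let $Y_x$ be the sum of the two estimates plus $\epsilon/2$.

For each fixed mean, the brackets in (4) sum over $x$ to at most $Cr\log r$. The expected cost is therefore at most
$$\frac C{H^2\epsilon^2}+\frac{Cwr\log r}{h^2\epsilon^2}\le\frac C{rh^2\epsilon^2}.$$
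Abort at $100$ times this bound, which has probability at most $0.01$.

Let $\theta$ be the acceptance probability of a fresh arm of $G$ for the query $x$. If $\theta\le200w$, the sum of the two estimates has variance at most $C\epsilon^2/C_1$. It is then within $\epsilon/2$ of its mean with probability at least $0.99$. If $\theta>200w$, Chebyshev's inequality gives $Y_x=\infty$ with probability at least $1-4/(n\theta)\ge0.98$. Allowing for aborts, $\mathbb P(Y_x\ge F_G(x))\ge0.9$ for every group.

Now take a group with $F_G(x+h)=F_*(x+h)$. Since $F_G\ge F_*$ and $I_x^{+h/2}\subseteq(x-2H,x+h]$, (11) gives $\theta\le\frac52w$. By Markov's inequality, more than $100nw$ arms are accepted with probability at most $0.025$. Hence $\mathbb P(Y_x\le F_*(x+h)+\epsilon)\ge0.9$ for this group.

Lemma 4, with error probability $\delta/2$, now answers all queries in Case (iii) within the stated budget. ∎

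## Appendix F. Proofs of the Lower Bounds

Let $\mathbb P_0$ be the law of a sequence of fair coin flips, and let $W_t$ be the number of ones minus the number of zeros after $t$ flips. The likelihood ratio of a coin with mean $\frac12+d$ is
$$\Lambda_d(t)=(1-4d^2)^{t/2}\Big(\frac{1+2d}{1-2d}\Big)^{W_t/2}.$$
It is a $\mathbb P_0$-martingale with increments $\pm2d\Lambda_d(t)$. We also use the standard consequence of data processing that, for every event $E$,
$$\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2. \tag{12}$$

### F.1 The Instances for Theorem 7

Let $n=\lceil\min\{M,L\}/12\rceil$. If $n\ge2$, then $M,L\ge6n$. We can therefore choose levels $\frac13\le p_1<\dots<p_n\le\frac56$ from the grid, spaced at least $1/(6n)$ apart.

Among the $L$ given pairs, take the $n$ with the largest $\Delta$, and order them so that $\Delta_1<\dots<\Delta_n$. Then $\epsilon_i\le0.01/n$. For $n=1$ this is assumed, and for $n\ge2$ it follows from $\epsilon_i\le0.01\cdot2^{-(L-n-1)}$.

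Put $d_i=3(\Delta_1+\dots+\Delta_i)\le9\Delta_i$, with $d_0=0$, and $z_i=\frac12+d_i$. Label the groups $0,\dots,K-1$. For $\omega\in\{0,\dots,K-1\}^n$, define an instance as follows.

- Group $0$ has $q_0(p)=(z_{i-1}+z_i)/2$, where $p_i$ is the chosen level nearest to $p$ (the lower one in a tie).
- A group $G\ge1$ is supported on $z_0,\dots,z_n$. It has $F_G(z_{i-1})=p_i-2\epsilon_i$ if $\omega_i=G$, and $F_G(z_{i-1})=p_i+2\epsilon_i$ otherwise.

For $G\ge1$, every atom has mass at least $1/(8n)$, and $z_0$ has mass at least $\frac14$. Since $z_i-z_{i-1}=3\Delta_i$, only group $\omega_i$ satisfies (1) for $(p_i,\epsilon_i,\Delta_i)$. So a $\delta$-correct algorithm yields an estimate $\widehat\omega$ that equals $\omega$ with probability at least $1-\delta$.

If $\omega_i=0$, let $\omega^{i,G}$ be obtained by changing that coordinate to $G\ge1$. This only moves mass $4\epsilon_i$ from $z_{i-1}$ to $z_i$ in group $G$.

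### F.2 Analysis of a Single Arm

Fix $\omega$, and consider an arm of a group $G\ge1$ with atom masses $m_j$. Write $\Lambda_j$ for $\Lambda_{d_j}$, and put $R=\sum_jm_j\Lambda_j$. The likelihood ratio of its rewards under $\omega^{i,G}$ against $\omega$ is
$$\ell_i=1+4\epsilon_i(\Lambda_i-\Lambda_{i-1})/R\ \in\ [\tfrac12,\tfrac32].$$
We claim that every stopping time $N$ of finite mean satisfies
$$\sum_{i:\,\omega_i=0}\mathbb E_\omega(\ell_i(N)-1)^2\le Cn\gamma^2\,\mathbb E_\omega N. \tag{13}$$

The $i$-th term equals $16\epsilon_i^2\,\mathbb E_0[(\Lambda_i-\Lambda_{i-1})^2/R]$, evaluated at time $N$. Let $\sigma_i$ be the first time that $W_t\ge1/\Delta_i$. Up to and including that time, $\Lambda_i$ and $\Lambda_{i-1}$ are at most $C$. We split the $\mathbb P_0$-expectation into two parts.

On $\{N<\sigma_i\}$, use $R\ge\frac14$. The martingale $\Lambda_i-\Lambda_{i-1}$, stopped at $\sigma_i$, starts at zero and has increments at most $C\Delta_i$. This part is therefore at most $C\Delta_i^2\,\mathbb E_0N$.

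On $\{\sigma_i\le N\}$, use $(\Lambda_i-\Lambda_{i-1})^2/R\le8n(\Lambda_i+\Lambda_{i-1})$. By optional stopping, this part is at most $Cn\,\mathbb P_0(\sigma_i\le N)$.

Since the $\Delta_i$ have distinct scales,
$$\sum_i\epsilon_i^2\,\mathbf 1\{\sigma_i\le N\}=\gamma^2\sum_i\Delta_i^{-2}\,\mathbf 1\Big\{\Delta_i^{-1}\le\max_{t\le N}W_t\Big\}\le C\gamma^2\max_{t\le N}W_t^2 .$$
Doob's inequality and Wald's identity give $\mathbb E_0\max_{t\le N}W_t^2\le4\mathbb E_0N$. Finally, $\mathbb E_0N\le4\mathbb E_\omega N$ because $m_0\ge\frac14$. This proves (13).

### F.3 Proof of Theorem 7

Let $P_\omega$ be the law of the full transcript, and assume that $\overline T=\max_\omega\mathbb E_\omega T$ is finite. Generate all arms and reward sequences in advance. Given the algorithm's randomness and the rewards of all other arms, the number of pulls $N_a$ of arm $a$ is a stopping time for its own rewards.

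The likelihood ratio of $P_{\omega^{i,G}}$ against $P_\omega$ is the product of $\ell_i(N_a)$ over the arms of $G$. Each factor has mean $1$ by optional stopping, and at most $T$ factors differ from $1$. For $\ell\ge\frac12$, we have $-\log\ell\le-(\ell-1)+(\ell-1)^2$. Hence (13) gives
$$\sum_{G\ge1}\ \sum_{i:\,\omega_i=0}\mathrm{KL}(P_\omega\|P_{\omega^{i,G}})\le Cn\gamma^2\,\overline T. \tag{14}$$

Let $j=\lfloor n/2\rfloor$. Draw $\omega$ uniformly among vectors with $j$ nonzero coordinates. Then draw a zero coordinate $i$ and a group $G\ge1$ uniformly, and put $\omega'=\omega^{i,G}$. By (14),
$$\mathbb E\,\mathrm{KL}(P_\omega\|P_{\omega'})\le C\gamma^2\,\overline T/K.$$

Given $\omega'$, the vector $\omega$ is uniform over $j+1$ different wrong answers. Therefore $\mathbb E\,P_{\omega'}(\widehat\omega=\omega)\le\delta/(j+1)$. By (12), Jensen's inequality and $\delta\le\frac14$,
$$\mathbb E\,\mathrm{KL}(P_\omega\|P_{\omega'})\ge\frac34\log\frac{j+1}\delta-\log2\ge\frac14\log\frac{j+1}\delta .$$
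Since $j+1\ge\max\{1,\min\{M,L\}/24\}$, comparing the two bounds proves the theorem. ∎

### F.4 Proof of Proposition 8

Fix one of the $L$ pairs $(\epsilon,\Delta)$. Let one group be a point mass at $\frac12$. Let the other have atoms at $\frac12+d_j$ with masses $\frac14\pm\epsilon c_j$, where
$$(d_j)=2\Delta\,(-3,-1,1,3),\qquad(c_j)=(1,-3,3,-1).$$
The mass below $\frac12$ is $\frac12\mp2\epsilon$, so the two signs require different answers. By (12), their transcripts have divergence at least $\frac14\log\frac1\delta$.

Consider an arm pulled $N$ times. We have $\mathbb E_0[\Lambda_d\Lambda_{d'}]=(1+4dd')^N$, and $\sum_jc_jd_j^k=0$ for $k\le2$. So, when $N\Delta^2\le1$,
$$\mathbb E_0\Big(\sum_jc_j\Lambda_{d_j}\Big)^2=\sum_{k\ge3}\binom Nk4^k\Big(\sum_jc_jd_j^k\Big)^2\le C(N\Delta^2)^3 .$$
In this range, both mixture likelihood ratios are at least $\frac15(\Lambda_{2\Delta}+\Lambda_{-2\Delta})\ge\frac25(1-16\Delta^2)^{N/2}\ge c$. Bounding KL by $\chi^2$, the arm contributes at most $C\epsilon^2(N\Delta^2)^3$. For any $N$, it contributes at most $C\epsilon^2$, the divergence from observing its mean directly.

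Summed over the $L$ pairs, the contribution of this arm is at most
$$C\gamma^2\sum_\Delta\Delta^{-2}\min\{1,(N\Delta^2)^3\}\le C\gamma^2N.$$
The pull counts are the same for all $L$ pairs, so $\frac L4\log\frac1\delta\le C\gamma^2T$. ∎
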